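# Weighted Matching in General Graphs in $m^{1+o(1)}(n\log(nN))^{1/2}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for maximum weight perfect matching in general graphs that runs in $m^{1+o(1)}(n\log(nN))^{1/2}$ time. Here $n$ and $m$ are the numbers of vertices and edges, the weights are integers of magnitude at most $N$, and the model is a word RAM with $O(\log(nN))$-bit words. The previous bounds are $O(mn^{1/2}\log(nN))$ [Duan, Pettie and Su 2018] and $O(mn+n^2\log n)$ [Gabow 1990]. For any fixed $\varepsilon>0$, ours is polynomially smaller than both, at every density, when $n^{\varepsilon}\le\log N\le n^{1-\varepsilon}$. It gives no gain for polynomially bounded weights. The algorithm is a reduction: for any $1\le\tau\le n$, the problem is solved by $O(\tau)$ minimum-cost flow computations and $O(n/\tau)$ Edmonds searches.

## 1 Introduction

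The maximum weight perfect matching (MWPM) problem asks for a heaviest set of edges that covers every vertex exactly once. Minimum-cost perfect matching and maximum weight matching reduce to it in linear time. In bipartite graphs it is a minimum-cost flow problem, and takes $m^{1+o(1)}\log(nN)$ time [1, 3]. In general graphs the odd-set constraints stand in the way.

Edmonds [7] gave the first polynomial algorithm, which Gabow [8] implemented in $O(mn+n^2\log n)$ time. For integer weights, Gabow and Tarjan [9] gave a scaling algorithm with $O(\log(nN))$ scales of $\tilde O(mn^{1/2})$ time each. Duan [5, Theorem 3.14] found a simpler one running in $O((m+n\log n)\,n^{1/2}\log(nN))$ time, and Duan, Pettie and Su [6] improved this to $O(mn^{1/2}\log(nN))$. For small weights there is also a randomized $\tilde O(Nn^\omega)$ algorithm [4]. Recent preprints solve the unweighted problem in randomized $m^{1+o(1)}$ time [14] and $n^{2+o(1)}$ time [12].

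With the exception of Gabow's, all these weighted bounds are at least linear in the bit length of the weights. So once the weights have $n^{1/2}$ bits, none of them improves on $mn$.

**Our Result** Let $F$ be the time for one minimum-cost flow computation on $O(m)$ arcs with $O(\log(nN))$-bit costs and polynomially bounded capacities. For any $1\le\tau\le n$ we solve MWPM deterministically in time
$$O\big(\tau(F+m\log n)+(n/\tau)(m+n\log n)\big).$$
With the flow algorithm of [1] this is $m^{1+o(1)}(n\log(nN))^{1/2}$, so the factor $\log(nN)$ in [5, 6] is replaced by its square root. For $n^{1/2}$-bit weights, the time drops from about $mn$ to $m^{1+o(1)}n^{3/4}$. Like the bounds above, ours counts operations on words that hold an edge weight. When $N=n^{O(1)}$ it is worse than that of [6] by an $m^{o(1)}$ factor, and we claim no improvement in that range. Flow is used as a black box, so faster flow algorithms, such as the one announced in [13], can be substituted.

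From [5, 6] we take the plan of first matching all but a few vertices and then finishing with one Edmonds search per free pair. In those algorithms every scale leaves $O(n/\tau)$ further vertices for the end. We leave $O(n/\tau)$ in total, whatever $N$ is.

To do this we repeatedly solve a fractional matching problem exactly by flow, shrink its odd cycles, and dissolve the blossoms that receive too much flow. The danger is that blossoms are built and destroyed many times. So every blossom must leave part of its degree unused, in proportion to its size. Creating this *reserve* and cancelling it both lower the total unmet demand. We show that a flow computation never raises this total, and that each round removes an $\Omega(1/\tau)$ fraction of the part above a fixed floor.

The closest earlier method is the cutting-plane algorithm of Chandrasekaran, Végh and Vempala [2]. It solves $O(n\log n)$ linear programs with half-integral optima, and it rests on the fact that the number of odd cycles never grows. Our Lemma 3.5 is a fractional counterpart of that fact. Margins proportional to blossom size appear in the unweighted algorithm of [14], although we use no result of that paper.

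**Organization** Section 2 fixes the notation and derives two subroutines from minimum-cost flow. Section 3.1 states the invariants, and Section 3.2 studies the linear program solved in each round. The algorithm is in Section 3.3, its correctness in Section 3.4, and its running time in Section 3.5.

## 2 Definitions and Basics

The input is a simple graph $G=(V,E)$ with integer weights of magnitude at most $N\ge1$. We assume that $G$ has a perfect matching, which can be tested in $O(mn^{1/2})$ time [9]. In particular $m\ge n/2$. Adding a constant to all weights and doubling them does not change the MWPM, so we work with *even* weights $w(e)\in[0,4N]$. We write $a^+=\max\{a,0\}$ and $x(S)=\sum_{e\in S}x(e)$.

### 2.1 Blossoms

We define blossoms without reference to a matching. A single vertex is a *trivial* blossom. Let $A_0,\dots,A_{\ell-1}$ be disjoint blossoms, with $\ell\ge3$ odd, and let $e_i$ be an edge between $A_i$ and $A_{i+1}$ (indices modulo $\ell$). Then $B=\bigcup_iA_i$ is a blossom with *children* $A_i$ and *cycle edges* $e_i$. We put $\ell(B)=\ell$.

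The algorithm maintains a laminar family $\Omega$ of blossoms that contains all trivial blossoms and the children of each member. Its maximal members are the *roots*. The multigraph $G/\Omega$ is obtained by contracting the roots, and $E_\Omega$ is the set of edges that join different roots. To *dissolve* a nontrivial root is to remove it from $\Omega$.

For every $v\in B$ there is a matching $M(B,v)$ of cycle edges that covers exactly $B\setminus\{v\}$. To build it, take the matching of the cycle of $B$ that misses the child containing $v$, and recurse in each child. It has exactly $(|A|-1)/2$ edges inside each blossom $A\subseteq B$. A matching *fits* $\Omega$ if its edges inside each root $R$ form some $M(R,v)$. Every matching of $G/\Omega$ extends to one that fits $\Omega$, with one free vertex per unmatched root.

### 2.2 Running time for minimum-cost flow

Let $F\ge m$ bound the time to find an integral minimum-cost flow in a network of size $O(m)$, with integer capacities and demands of magnitude $n^{O(1)}$ and integer costs of magnitude $n^{O(1)}N$. By [1, Theorem 1.1], an exact minimum-cost flow with capacities and demands of magnitude at most $U$ and costs of magnitude at most $C$ can be found deterministically in $m^{1+o(1)}\log U\log C$ time. Hence $F=m^{1+o(1)}\log(nN)$.

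The next two lemmas use the standard doubling of variables (see [11]).

**Lemma 2.1.** Consider a feasible system of $O(m)$ inequalities $\pm p_i\pm p_j\le a$ in $O(n)$ variables, where $i=j$ is allowed. Suppose the right-hand sides are integers of magnitude at most $C\le n^{O(1)}N$. In $O(F)$ time we can find a half-integral solution of magnitude $O(nC)$. It is integral if all right-hand sides are even.

**Proof.** Introduce an unknown $\langle\alpha\rangle$ for each signed variable $\alpha=\pm p_i$. Replace $\alpha+\alpha'\le a$ by
$$\langle\alpha\rangle-\langle-\alpha'\rangle\le a\qquad\text{and}\qquad\langle\alpha'\rangle-\langle-\alpha\rangle\le a.$$
These difference constraints are feasible. They are therefore satisfied by the distances in their constraint graph from a new source, joined to every node by an arc of length zero. Each distance is a sum of $O(n)$ right-hand sides, so $p_i=(\langle p_i\rangle-\langle-p_i\rangle)/2$ is as claimed.

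To get the distances, send one unit from the source to every node at minimum cost, with capacities larger than the total demand. The arcs that carry flow reach every node and have zero reduced cost with respect to the distances. One traversal of these arcs gives all distances. ■

**Lemma 2.2.** Consider a feasible program $\min\{c\cdot\xi: D\xi=r,\ 0\le\xi\le u\}$ with $O(m)$ rows and columns, in which each column has one or two nonzero entries, all $\pm1$. Suppose $r,u$ are integral of magnitude $n^{O(1)}$ and $c$ is integral of magnitude $n^{O(1)}N$. Then all vertices are half-integral, and an optimal vertex can be found in $O(F+m\log n)$ time.

**Proof.** Regard rows as nodes and columns as edges. In a linearly independent set of columns, each component is a tree with at most one *extra* column. The extra column either has a single entry or closes a cycle of determinant $\pm2$. Solving from the leaves inwards shows that a solution on independent columns is half-integral when the right-hand side is integral. This proves the first claim.

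*An optimal point.* Make two copies of every row and every column. For a column with one entry or with opposite signs, put its $i$th copy in the $i$th copies of its rows. For a column with equal signs, let each copy use the first copy of one row and the second copy of the other, in the two possible ways. After negating the second copies of the rows and adding one balancing row, this is a flow problem. A feasible $\xi$ gives the flow $(\xi,\xi)$, and the average of the two halves of any flow is feasible. So one flow computation gives a half-integral optimal point $\xi$.

*An optimal vertex.* Let $J$ be the set of columns strictly between their bounds. By optimality, every kernel vector of $D$ supported on $J$ has cost zero. Scan the columns $j\in J$, maintaining an independent set $I$, initially empty. If $I+j$ is independent, add $j$. Otherwise move $\xi$ along the kernel vector of $I+j$ until a column $i$ in its support is at a bound, and replace $I$ by $I+j-i$. At the end all columns outside $I$ are at bounds, so $\xi$ is an optimal vertex. Between steps the values outside $I$ are half-integers, so all values are multiples of $1/4$.

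We implement a step with dynamic trees [15], as for a network simplex pivot [10]. Each tree of $I$ appears as two disjoint trees in the doubled network, and we store both. Changing $\xi$ along a tree path while preserving its inner rows means sending flow along the two copies of the path. A connectivity query tells us with which sign the change reaches the other end.

A kernel vector of $I+j$ can only use $j$, at most two extra columns, and the tree paths between their ends. These paths split at their branch points into $O(1)$ edge-disjoint paths, on each of which the entries have constant absolute value. Hence the vector is found, or shown not to exist, from a linear system of constant size. Finding $i$, updating $\xi$, cutting $i$ and relinking the remaining non-tree columns take $O(1)$ dynamic tree operations. Each costs $O(\log n)$ amortized time. ■

## 3 The Maximum Weight Perfect Matching Algorithm

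### 3.1 Dual variables and reserves

We keep a value $y(v)$ for each vertex and a value $z(B)$ for each nontrivial $B\in\Omega$. For an edge $e=(u,v)$ let $yz(e)=y(u)+y(v)+\sum_{B\ni u,v}z(B)$. The *slack* of $e$ is $s(e)=yz(e)-w(e)$, and $e$ is *tight* if $s(e)=0$.

**Property 1.** (Dual Feasibility)

1. $z\ge0$ and $s\ge0$, and the cycle edges of all blossoms in $\Omega$ are tight.
2. All $y$-values are integers and all $z$-values are even.

The following is Edmonds' search [7], with Gabow's time bound [8]. See also [6, Sections 2.1 and 2.2]. Roots with $z=0$ may be dissolved before the search starts.

**Lemma 3.1.** Suppose that Property 1 holds and that $M$ is a matching of tight edges that fits $\Omega$. If $M$ is perfect, it is an MWPM. Otherwise a search from any one free vertex enlarges $M$ by one edge in $O(m+n\log n)$ time, and updates $y,z,\Omega$ so that these hypotheses still hold. Each unit of dual adjustment changes every variable by at most $2$, and lowers the dual objective $\sum_vy(v)+\sum_Bz(B)(|B|-1)/2$ by $1$.

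Until the last step we keep a fractional matching $x:E_\Omega\to\mathbb R_{\ge0}$ in place of $M$. It is scaled so that a full edge has value $L$, a positive integer. For $A\in\Omega$ let $d(A)$ be the total $x$-value of the edges leaving $A$. The *demand* of $A$ is
$$b(A)=L-(|A|-1),$$
so $A$ keeps a reserve of $|A|-1$. The *excess* of an odd cycle $C$ with $|C|$ edges is
$$\operatorname{ex}(C)=\big(2x(C)-(|C|-1)L\big)^+.$$

**Property 2.** (Fractional Matching with Reserves)

1. Every edge in the support of $x$ is tight.
2. $d(R)\le b(R)$ for every root $R$.
3. In $G/\Omega$, each component of the support has at most one cycle. Every such cycle is odd and has excess zero.

Property 2(2) implies $b(A)\ge0$ for all $A\in\Omega$. Our measure of progress is the *deficit*
$$K=\sum_{\text{roots }R}\big(b(R)-d(R)\big).$$

**Lemma 3.2.** Under Properties 1 and 2, we can find in linear time a matching of tight edges that fits $\Omega$ and has at most $(K+n)/L$ free vertices.

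**Proof.** Work in the support of $x$ in $G/\Omega$. While there is a leaf, match it to its neighbor and delete both. This removes $x$-value at most $L$. Only isolated nodes and disjoint odd cycles remain, and from each cycle $C$ we take $(|C|-1)/2\ge x(C)/L$ disjoint edges. We obtain at least $x(E_\Omega)/L$ edges in all. The number of unmatched roots is therefore at most $\sum_R(L-d(R))/L\le(K+n)/L$. Now extend the matching into the roots. ■

### 3.2 The flow search

Assume Properties 1 and 2, and denote the current fractional matching and its degrees by $x_0$ and $d_0$. We look for a new $x$ that meets all demands. A blossom may exceed its demand, at a price given by its $z$-value.

Let $0\le\beta(R)\le b(R)$ for each root $R$. The polytope $Q(\beta)$ has a variable $x(e)\ge0$ for each $e\in E_\Omega$ and a variable $o(B)$ for each nontrivial non-root $B\in\Omega$. Its constraints are
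$$d(v)\le L\ \ (v\in V),\qquad d(R)\ge\beta(R)\ \ (R\text{ a root}),\qquad (d(B)-b(B))^+\le o(B)\le d(B).$$
It is nonempty. Indeed, a perfect matching has an edge leaving every root, so we may give value $L$ to each of its edges in $E_\Omega$. Define
$$f=\sum_es(e)x(e)+\sum_B\frac{z(B)}2\,o(B)+\sum_{\text{nontrivial roots }R}\frac{z(R)}2\,d(R),$$
$$g=x(E_\Omega)+\sum_{e:\,x_0(e)=0}x(e)+\sum_Bo(B),\qquad c=5n^2L\cdot f+g.$$
The term $g$ breaks ties in favor of $x_0$.

The procedure *FlowSearch* returns a vertex of $Q(b)$ that minimizes $c$. It also returns numbers $\pi(A)$, $A\in\Omega$, with the following properties.

- **(a)** $\pi(A)\ge0$ if $A$ is not a root, and $\pi(A)\le z(A)/2$ if $A$ is nontrivial.
- **(b)** $\pi(A)=0$ if $d(A)<b(A)$, and $\pi(A)=z(A)/2$ if $d(A)>b(A)$.
- **(c)** For $e=(u,v)\in E_\Omega$, we have $s(e)+\sum_{A\ni u}\pi(A)+\sum_{A\ni v}\pi(A)\ge0$, with equality if $x(e)>0$.

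**Lemma 3.3.** If $L\le n$ and $y,z$ have magnitude $n^{O(1)}N$, then FlowSearch takes $O(F+m\log n)$ time. Its output is half-integral, of magnitude $n^{O(1)}N$.

**Proof.** For each non-root $A$ write $d(A)=q(A)+o(A)$ with a new variable $0\le q(A)\le b(A)$, omitting $o(A)$ if $A$ is trivial. For a nontrivial root write $d(R)$ as $b(R)$ plus a new nonnegative variable. A trivial root has $d(R)=L$.

Give each blossom one equation. It equates this expression for $d$ to the sum of the expressions for its children or, for a vertex, to the sum of its incident $x$-values. Every variable has a coefficient $\pm1$ in one or two equations. With the inactive upper bound $nL+1$ on the otherwise unbounded variables, this describes $Q(b)$ in the form of Lemma 2.2, which gives the vertex.

At every vertex $f$ is a half-integer and $0\le g\le2n^2L$. So our vertex also minimizes $f$. Equivalently, $x$ minimizes
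$$\sum_es(e)x(e)+\sum_{\text{nontrivial }B}\frac{z(B)}2\,\big(d(B)-b(B)\big)^+$$
subject to $x\ge0$, $d(v)\le L$ and $d(R)\ge b(R)$. Conditions (a)–(c) are the optimality conditions of this piecewise linear convex program, so $\pi$ exists. In the unknowns $p(A)=\sum_{A'\supseteq A}\pi(A')$ they form a system that Lemma 2.1 solves. ■

Call a point of $Q(\beta)$ *reduced* if $o(B)=(d(B)-b(B))^+$ for all $B$. A minimizer of any linear objective with positive $o$-coefficients is reduced. Call a blossom $A$ *pinned* if

- $A$ is a root and $d(A)=\beta(A)$, or
- $A$ is trivial or not a root, and $d(A)=b(A)$.

Pinned blossoms are disjoint, because two nested ones $A\subsetneq A'$ would give $d(A)=b(A)>b(A')\ge d(A')\ge d(A)$. The *pinned graph* has the pinned blossoms as nodes and the support of $x$ as edges. An end of an edge that lies in no pinned blossom is *loose*.

**Lemma 3.4.** At a reduced vertex of $Q(\beta)$, no edge of the pinned graph has two loose ends. Each component is a tree with at most one additional edge, which either has a loose end or closes an odd cycle.

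**Proof.** Suppose that some nonzero $\Delta$ on the support of $x$ has degree zero at every pinned blossom. For small $\varepsilon>0$ the vectors $x\pm\varepsilon\Delta$ give reduced points of $Q(\beta)$, and each $(d(B)-b(B))^+$ is affine between them. Our vertex would be their midpoint, which is impossible.

So the incidence vectors of the edges in the pinned graph are linearly independent. None of them is zero, no component has more edges than nodes, and there is no even cycle. ■

The next lemma is the main step of the analysis. The old deficit can reappear as extra degree at roots or as excess on odd cycles, but it cannot grow.

**Lemma 3.5.** Let $K$ be the deficit of $x_0$. The output of FlowSearch satisfies
$$\sum_{\text{roots }R}\big(d(R)-b(R)\big)+\sum_C\operatorname{ex}(C)\le K,$$
where $C$ ranges over the cycles of its pinned graph.

**Proof.** For $t\in[0,1]$ let $\beta_t=(1-t)d_0+tb$ and $Q_t=Q(\beta_t)$. Let $\xi_0=(x_0,0)\in Q_0$, and let $\xi_1\in Q_1$ be the output. We first join them by a continuous path of reduced vertices.

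The point $\xi_0$ minimizes $f$ on $Q_0$, since $s,z\ge0$ and $x_0$ uses only tight edges. It also minimizes $g$, since $x(E_\Omega)=\frac12\sum_Rd(R)$. Any minimizer of $g$ has $o=0$, the same root degrees as $x_0$, and support inside that of $x_0$. By Property 2(3) these conditions determine it. So $\xi_0$ is the unique minimizer of $c$ on $Q_0$.

The linear objectives with unique minimizer $\xi_0$ on $Q_0$ form an open set that contains $c$. Those with unique minimizer $\xi_1$ on $Q_1$ form an open set whose closure contains $c$, because $\xi_1$ is an optimal vertex. The constraint matrix of $Q_t$ does not depend on $t$, so the edges of all the $Q_t$ have only finitely many directions. Choose an objective in both open sets that has positive $o$-coefficients and is orthogonal to none of these directions. It has a unique minimizer $\xi_t$ on each $Q_t$, and $\xi_t$ is a reduced vertex.

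Each basis has a solution affine in $t$ and is optimal on a closed, possibly empty, interval. By uniqueness, $\xi_t$ is therefore continuous and piecewise affine. Cut $[0,1]$ at finitely many points so that on each remaining open interval $\xi_t$ is affine and its pinned graph is constant. Put
$$\Psi(t)=2x_t(E_\Omega)+\sum_C\operatorname{ex}(C),$$
with the sum taken over the cycles of the pinned graph of $\xi_t$.

*On each interval $\Psi$ grows at rate at most $2K$.* The degree of a pinned blossom is either constant or, for a root $R$, grows at rate $b(R)-d_0(R)$. These rates sum to at most $K$. Consider a component whose rates sum to $\mu$.

- If it is a tree, its contribution to $\Psi$ is the sum of its degrees.
- If it has an edge $e$ with a loose end, the contribution is that sum plus $x_t(e)$.
- If it has a cycle $C$, the contribution is that sum plus $\operatorname{ex}(C)$.

Solving from the leaves inwards expresses $x_t(e)$, or $2x_t(C)$, as a sum of the degrees in the component with coefficients $\pm1$. In all three cases the contribution grows at rate at most $2\mu$.

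*$\Psi$ is continuous.* Let $t^*$ be an endpoint of an interval $I$. Blossoms pinned on $I$ are pinned at $t^*$, and edges in the support at $t^*$ are in the support on $I$.

Every cycle at $t^*$ is a cycle on $I$. Otherwise one of its nodes is not pinned on $I$. That node is disjoint from all blossoms pinned on $I$, so on $I$ the cycle breaks into paths with two loose ends each. This contradicts Lemma 3.4.

Conversely, a cycle $C$ on $I$ is a cycle at $t^*$ unless one of its edges drops to zero. In that case its other edges are covered by $(|C|-1)/2$ nodes of degree at most $L$, so its excess at $t^*$ is zero. This proves continuity.

It follows that $\Psi(1)\le\Psi(0)+2K$. At $t=0$ all roots are pinned, and Property 2(3) gives $\Psi(0)=\sum_Rb(R)-K$. Since $\Psi(1)=\sum_Rd(R)+\sum_C\operatorname{ex}(C)$, the lemma follows. ■

### 3.3 The main procedure

We classify the blossoms by their degrees in the output of FlowSearch. The classes stay fixed for the rest of the round.

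**Definition 3.6.** A blossom $A$ is *short*, *full* or *overfull* according as $d(A)-b(A)$ is negative, zero or positive. A nontrivial blossom $B$ is *heavy* if $d(B)-b(B)\ge\ell(B)-1$.

The pinned blossoms of the output are exactly the full ones. If $A$ is a child of $B$, then $d(B)\ge d(A)$ and $b(A)-b(B)=|B|-|A|\ge\ell(B)-1$. Hence
$$d(B)-b(B)\ \ge\ d(A)-b(A)+\ell(B)-1. \tag{1}$$
So all proper ancestors of a full or overfull blossom are heavy, and all proper descendants of a blossom that is not heavy are short.

A **round** consists of the following steps.

1. **Search.** Run FlowSearch and replace $x$ by its output. Set $y(v)\leftarrow y(v)+\sum_{A\ni v}\pi(A)$ for every vertex $v$, and $z(B)\leftarrow z(B)-2\pi(B)$ for every nontrivial $B$.

2. **Dissolution.** Dissolve the heavy blossoms, parents before children. When $B$ with children $A_0,\dots,A_{\ell-1}$ is dissolved, extend $x$ to its cycle edges as follows.
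   - Choose half-integers $0\le t_i\le d(A_i)+|A_i|-1$ with $\sum_it_i=L$.
   - For each $i$, add $t_i$ to every edge of the matching of the cycle that misses $A_i$.
   - For each $i$ in turn, lower $x$ on the two cycle edges at $A_i$ until $d(A_i)\le b(A_i)$ or both are zero.

3. **Shrinking.** Consider each cycle $C$ of the pinned graph from Step 1. If $\operatorname{ex}(C)\ge|C|-1$, make $C$ the cycle of a new blossom with $z=0$, and discard $x$ on $C$. Otherwise lower $x$ on $C$ by a total of $\operatorname{ex}(C)/2$.

4. **Trimming.** For each root $R$ with $d(R)>b(R)$, lower $x$ on the edges leaving $R$ until $d(R)=b(R)$.

5. **Normalization.** Make $y,z$ integral and small by Lemma 3.9.

The whole algorithm has a parameter $\tau\le n$, which is a power of two.

- **Initialization** Let $\Omega$ consist of the trivial blossoms. Set $L=1$, $x=0$, and $y(v)=2N$ for all $v$.
- **Stages** While $L<\tau$, double $L$ and $x$, and then run $3L$ rounds.
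- **Finalization** Compute a matching by Lemma 3.2. Apply Lemma 3.1 until it is perfect.

### 3.4 Correctness

Properties 1 and 2 hold after Initialization, and doubling $L$ and $x$ preserves them. We show that a round preserves them too.

**Lemma 3.7.** Step 2 is well defined, and it gives positive values only to edges that join two short children. Dissolving $B$ lowers $\sum_{\text{roots }R}|d(R)-b(R)|$ by at least $\ell(B)-1$.

**Proof.** We argue by induction on the order of dissolution. The blossom $B$ and its ancestors are overfull, so no new edge touches $B$ before its turn, and its degree is as in Step 1. Put $a=d(B)-b(B)-(\ell-1)\ge0$. Then
$$\sum_i\big(d(A_i)+|A_i|-1\big)=d(B)+|B|-\ell=L+a.$$
So the $t_i$ can be chosen greedily.

The cycle edges add $L-t_i$ to the degree of $A_i$. The new degree exceeds $b(A_i)$ by $d(A_i)+|A_i|-1-t_i\ge0$, where $d(A_i)$ is the old degree. These amounts sum to $a$, so the sum in the lemma has dropped by $\ell-1$. Lowering an edge at a root with $d>b$ cannot increase that sum, since this root's term falls as fast as the other end's term can rise.

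Finally, a full or overfull child has $d>b$ as long as one of its cycle edges is positive. So both of them end at zero. ■

**Lemma 3.8.** Properties 1(1) and 2 hold after Step 4.

**Proof.** By (a), Step 1 keeps $z\ge0$. It changes $s(e)$ by the sum of $\pi(A)$ over the blossoms $A$ that contain exactly one end of $e$. For an edge inside a root these blossoms are not roots, so the change is nonnegative by (a). For the other edges, (c) shows that the new slack is nonnegative, and zero on the support of $x$.

By (b), heavy blossoms now have $z=0$, so Steps 2–4 change no slack. Let $e$ be a cycle edge of a blossom that is not heavy, or an edge that gets a positive value in Step 2. By (1) and Lemma 3.7, every blossom containing exactly one end of $e$ is short, and so has $\pi=0$. Hence $e$ is still tight. The cycles shrunk in Step 3 lie in the support, so they are tight too. This proves Properties 1(1) and 2(1).

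After Step 2 the roots are the maximal blossoms that are not heavy. By (1) they include all full blossoms. By Lemma 3.4, no edge of the support from Step 1 joins two roots that are not full. Moreover, a component of the pinned graph is attached to such a root only if it is a tree, and then by one edge.

The edges added in Step 2 join short roots. They form subgraphs of odd cycles, and different dissolved blossoms use disjoint sets of short roots. So each component of the support has at most one cycle, and that cycle is odd. A cycle added in Step 2 has total value at most $L(\ell-1)/2$, and therefore has no excess. Step 3 either shrinks each of the other cycles, which turns its component into a tree, or removes its excess. This gives Property 2(3). Step 4 only lowers $x$, and it enforces Property 2(2). ■

**Lemma 3.9.** After Step 4 we can change $y,z$ in $O(F)$ time so that Properties 1 and 2 hold and all $y$- and $z$-values have magnitude $O(n^2N)$.

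**Proof.** Let $u,v$ lie in the same root $R$. Summing the tightness equations over $M(R,u)$ and over $M(R,v)$ gives
$$y(u)-y(v)=w(M(R,v))-w(M(R,u)).$$
This is an even integer of magnitude $O(nN)$.

For a nontrivial root $R$ fix one of its cycle edges $(r,r')$. For a trivial root let $r$ be its vertex. Put $\Delta(v)=y(v)-y(r)$ for $v\in R$. We choose a number $p(R)$ for each root and set
$$y(v)=p(R)+\Delta(v),\qquad z(R)=w(r,r')-\Delta(r')-2p(R),$$
the second only for nontrivial $R$. This leaves the slack of every edge inside $R$ unchanged. Thus Properties 1(1) and 2 are preserved exactly when
$$2p(R)\le w(r,r')-\Delta(r'),\qquad p(R)+p(S)\ge w(u,v)-\Delta(u)-\Delta(v)$$
for each nontrivial root $R$ and for each edge $(u,v)$ between distinct roots $R,S$, respectively, with equality on the support of $x$.

The current values solve this system, and its right-hand sides are even and $O(nN)$. Lemma 2.1 gives an integral solution of magnitude $O(n^2N)$.

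Now $y$ is integral and has constant parity on each root. If $(u,v)$ is a cycle edge of $B$, then $\sum_{B'\supseteq B}z(B')=w(u,v)-y(u)-y(v)$. So every $z$-value is even and $O(n^2N)$. ■

**Lemma 3.10.** (Correctness) The algorithm returns an MWPM, and all its numbers have $O(\log(nN))$ bits.

**Proof.** By Lemmas 3.8 and 3.9, Properties 1 and 2 hold when Finalization starts. Lemmas 3.2 and 3.1 then give an MWPM.

Each round starts with duals of magnitude $O(n^2N)$, so Lemma 3.3 bounds the numbers used within it. At the start of Finalization the dual objective is $n^{O(1)}N$, and it stays nonnegative by weak duality. By Lemma 3.1 the total dual adjustment is therefore $n^{O(1)}N$. ■

### 3.5 Running time

**Lemma 3.11.** If a round starts with deficit $K$ and ends with deficit $K'$, then
$$K'-n\le\Big(1-\frac1{2L}\Big)(K-n).$$

**Proof.** After Step 1, consider
$$\Phi=\sum_{\text{roots }R}|d(R)-b(R)|+\sum_C\operatorname{ex}(C),$$
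where $C$ ranges over the cycles that Step 3 has yet to treat. Its initial value $\Phi_0$ is at most $K$ by Lemma 3.5, and its final value is $K'$. Lowering $x$ on a cycle in Step 3 leaves $\Phi$ unchanged, and Step 4 does not increase it. We compare each term of $\Phi_0$ with the decrease that it causes.

*A cycle $C$ that is shrunk to a blossom $B$.* Its nodes $A_i$ are full, so
$$d(B)=\sum_ib(A_i)-2x(C)=b(B)+(|C|-1)-\operatorname{ex}(C).$$
Thus $\Phi$ drops by $|C|-1\ge2$. On the other hand $\operatorname{ex}(C)\le L$, because $2x(C)\le|C|L$.

*A heavy root $R$.* Let $\lambda\ge2$ be the sum of $\ell(B)-1$ over the heavy blossoms $B\subseteq R$. By Lemma 3.7, dissolving them lowers $\Phi$ by at least $\lambda$. It splits $R$ into $\lambda+1$ roots. Each of these had degree at most $L$ after Step 1, since a nontrivial blossom $A$ that is not heavy has $d(A)<b(A)+\ell(A)-1\le L$. So the term of $R$ is at most $d(R)\le(\lambda+1)L\le2\lambda L$.

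*All other terms.* A root $R$ that is overfull but not heavy contributes less than $|R|$, and it contains no full blossom. A cycle $C$ that is not shrunk contributes less than $|C|$. These roots and cycles occupy disjoint vertex sets, so together they contribute at most $n$.

In the first two cases $\Phi$ drops by at least a $1/(2L)$ fraction of the term. Hence $K'\le\Phi_0-(\Phi_0-n)/(2L)$, and the lemma follows from $\Phi_0\le K$. ■

**Lemma 3.12.** The matching computed at the start of Finalization has at most $3n/\tau$ free vertices.

**Proof.** We show that $K\le2n$ after every stage. Initially $K=n$. Doubling $L$ and $x$ changes the deficit to $2K+\sum_R(|R|-1)\le5n$. By Lemma 3.11, the next $3L$ rounds bring it to at most $n+4ne^{-3/2}<2n$. At the end $L=\tau$, and Lemma 3.2 applies. ■

**Theorem 3.13.** Let $G$ have a perfect matching and integer weights of magnitude at most $N$. For every $1\le\tau\le n$, an MWPM can be found with $O(\tau)$ minimum-cost flow computations and $O(n/\tau)$ Edmonds searches, in time
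$$O\big(\tau(F+m\log n)+(n/\tau)(m+n\log n)\big)$$
on a word RAM with $O(\log(nN))$-bit words. In particular, it can be found deterministically in time
$$m^{1+o(1)}\big(n\log(nN)\big)^{1/2}.$$

**Proof.** Round $\tau$ down to a power of two. There are $3(2+4+\dots+\tau)=6(\tau-1)$ rounds. By Lemmas 3.3 and 3.9, Steps 1 and 5 use three flow computations and $O(m\log n)$ further time.

Steps 2–4 take linear time. In Step 2 we compute the value of one cycle edge of $B$ directly, and obtain the others from the fact that the two edges at $A_i$ sum to $L-t_i$.

By Lemma 3.12, Finalization makes at most $3n/(2\tau)$ searches, each taking $O(m+n\log n)$ time. This proves the first bound.

For the second, recall that $F=m^{1+o(1)}\log(nN)$ and $m\ge n/2$. If $\log(nN)\le n$, take $\tau=(n/\log(nN))^{1/2}$. Otherwise take $\tau=1$. Then there are no rounds, and the time $O(n(m+n\log n))$ is within the bound. ■
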